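# Preference-Based Sequential Teaching: Local Preferences Suffice for Complexity Linear in the VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In algorithmic machine teaching, a teacher chooses labeled examples that lead a learner to a target hypothesis. Mansouri, Chen, Vartanian, Zhu and Singla (2019) classified learners by what their preferences may depend on. For a finite class of VC dimension $d$, they obtained teaching complexity $O(d)$ when preferences depend on both the current hypothesis and the version space. For *local* preferences, which depend on the current hypothesis alone, their bound is $O(d^2)$. We prove that local preferences achieve $O(d)$ for every finite class and every initial hypothesis. This is optimal up to a constant factor. The recursive and non-clashing batch models are now known to need $\Theta(d^2)$ examples in the worst case, so our bound also separates the local model quadratically from the strongest collusion-free batch model.

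## 1 Introduction

Machine teaching asks how many well-chosen examples a learner needs to arrive at a target hypothesis [2]. The answer depends on the model of the learner. A central question is which models have teaching complexity linear in the VC dimension $d$ while ruling out collusion between teacher and learner [3].

In the batch setting, the recursive [4], preference-based [5] and non-clashing [6] teaching dimensions (RTD, PBTD and NCTD) are $O(d^2)$ [7]. Matching lower bounds were recently proved for RTD [8, 9, 10] and for NCTD [9, 10]. A linear batch bound is known under a different notion of collusion [11].

In the sequential setting, Chen et al. [12] introduced local preferences, where the learner's current hypothesis determines how she ranks the others. Mansouri et al. [1] let the ranking depend on the version space as well, and showed that $d$ examples then suffice. For the local model they gave the bound $O(d^2)$ and asked for its complexity to be quantified further. To our knowledge, the best general bounds for this model are still those inherited from RTD. These are $O(d^2)$ and, in terms of the Littlestone dimension, $O(d\log(1+\mathrm{Ldim}/d))$ [10].

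In this paper, we show that linear complexity does not require preferences that depend on the version space. Our results are as follows (see also Table 1).

- Every finite class can be taught with $O(d)$ examples under a local preference function, from any initial hypothesis (§5.1). The learner has no ties and keeps her hypothesis until an example contradicts it. This implies both asymptotic bounds in the main theorem of [1], and improves the local one by a factor of order $d$.
- The bound is optimal up to a constant factor, and on some classes the local teaching dimension is $O(\sqrt{\mathsf{NCTD}})$ (§5.2).

| Families | $\Sigma_{\mathsf{global}}$ | $\Sigma_{\mathsf{gvs}}$ | $\Sigma_{\mathsf{local}}$ | $\Sigma_{\mathsf{lvs}}$ |
|---|---|---|---|---|
| Ranking depends on | nothing | version space | current hypothesis | both |
| Reduction | RTD / PBTD | NCTD | Local-PBTD | – |
| Earlier results | $\Theta(d^2)$ | $\Theta(d^2)$ | $O(d^2)$ | at most $d$ |
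| This paper | | | $\boldsymbol{\Theta(d)}$ | |

*Table 1: Worst-case teaching complexity at VC dimension $d$.*

The difficulty is that a local learner cannot tell which example she has received: many examples send her to the same hypothesis. Moreover, each hypothesis has a single ranking, shared by all teaching sequences that pass through it. We show that targets which are hard to isolate can steer the learner along many different routes. We then distribute the targets among these routes.

## 2 The Teaching Model

We use the framework of [1].

**The teaching domain.** Let $\mathcal H$ be a nonempty finite class of functions from a nonempty set $\mathcal X$ to $\{0,1\}$. Instances on which every hypothesis takes the same value as on another instance are redundant, so we assume that $\mathcal X$ is finite. An *example* is a pair $z\in\mathcal X\times\{0,1\}$. For $H\subseteq\mathcal H$, we write $H(z)$ for the members of $H$ consistent with $z$, and $H(S)$ for those consistent with a set $S$ of examples. The restriction of $H$ to $Y\subseteq\mathcal X$ is $H_{|Y}$.

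**Learner's preference function.** A preference function assigns a real number $\sigma(h';H,h)$ to a candidate $h'$, given the version space $H$ and the current hypothesis $h$. Smaller values are preferred. The function is *local* if it does not depend on $H$.

**Interaction protocol and teaching objective.** The learner begins at $h_0$ with version space $H_0=\mathcal H$. In round $t$ the teacher shows an example $z_t$ consistent with the target $h^\star$. The learner sets $H_t=H_{t-1}(z_t)$ and moves to
$$h_t\in\arg\min_{h'\in H_t}\sigma(h';H_t,h_{t-1}).$$
Teaching ends at the first $t\ge1$ with $h_t=h^\star$.

## 3 The Complexity of Teaching

### 3.1 Teaching Dimension for a Family of Preference Functions

Let $\mathsf{TD}_{\mathcal X,\mathcal H,h_0}(\sigma)$ be the number of rounds an optimal teacher needs, in the worst case over targets and tie-breaking. Its minimum over a family $\Sigma$ is written $\Sigma\text{-}\mathsf{TD}_{\mathcal X,\mathcal H,h_0}$.

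A preference function is *collusion-free* if, once the learner has moved to a uniquely preferred hypothesis, it remains uniquely preferred under any further examples consistent with it. The four families in Table 1 consist of the collusion-free functions with the indicated dependence. In particular, $\Sigma_{\mathsf{global}}\subseteq\Sigma_{\mathsf{local}}\subseteq\Sigma_{\mathsf{lvs}}$.

### 3.2 Teachable Subclasses

We specify a local preference function by giving each $h$ a strict ranking of the hypotheses that begins with $h$. Such a function is collusion-free, because $h$ is the unique choice from $h$ whenever it is in the version space.

**Definition 1 (Teachable subclass).** A set $A\subseteq\mathcal H$ is *$j$-teachable* with *root* $a\in A$ if there are such rankings on $A$ with the following property. In the protocol with class $A$ and initial hypothesis $a$, every $c\in A$ is reached by at most $j$ examples consistent with $c$. The root is reached by zero examples. The empty set also counts as $j$-teachable.

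To use a teachable set $A$ inside a larger class, we append the hypotheses outside $A$ to each of its rankings. Suppose the learner is at the root and all of $A$ is in the version space. Then the original examples still lead her to $c$: since $c$ stays consistent, she never uses the appended part of a ranking.

### 3.3 VC Dimension

A class $H$ *shatters* $Y$ if $H_{|Y}=\{0,1\}^Y$, and $\mathsf{VCD}(H)$ is the largest size of a shattered set. Throughout, $d=\max\{1,\mathsf{VCD}(\mathcal H)\}$ and logarithms are binary. We use four standard facts about a nonempty finite class $H$ of VC dimension at most $d$.

- **(F1)** [15] On $n$ instances, $H$ has at most $(n+1)^d$ patterns, and at most $(en/d)^d$ if $n\ge d$.
- **(F2)** [16] $H$ shatters at least $|H|$ sets, counting the empty set.
- **(F3)** [17] The dual class, consisting of the maps $h\mapsto h(x)$, has VC dimension at most $2^{d+1}-1$.
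- **(F4)** [18, 19] Join two members of $H$ if they differ on exactly one instance. This graph has an orientation with all out-degrees at most $d$.

Flipping the label of an instance in every hypothesis changes neither the VC dimension nor teachability. We may therefore *relabel* so that a chosen hypothesis is identically zero.

## 4 Composing Local Preference Functions

### 4.1 Addressed Partitions

The first way of combining teachable sets applies the idea of recursive teaching [4] to groups of hypotheses.

**Definition 2 (Addressed partition).** An ordered partition $(P_1,\dots,P_q)$ of a subclass is *$k$-addressed* if each $P_i$ has a set $S_i$ of at most $k$ examples that is consistent with every member of $P_i$ and with no member of an earlier part.

Such a partition arises by repeatedly removing a nonempty set $U(S)$, with $|S|\le k$, from the remaining class $U$. The parts are listed in reverse order of removal.

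**Lemma 1.** *Let $(P_i)$ be $k$-addressed, and let $A_i\subseteq P_i$ be $j$-teachable. Then $\bigcup_iA_i$ is $(j+k)$-teachable, with the root of the first nonempty $A_i$ as its root.*

**Proof.** Discard the empty sets $A_i$, and let $a_i$ be the root of $A_i$. Extend each ranking of $A_i$ by the other roots in increasing order of index, and then by all remaining hypotheses.

To teach $c\in A_i$, first show $S_i$. The root $a_i$ remains consistent throughout. Hence, whenever the learner leaves a set $A_l$ with $l<i$, she moves to a root of index at most $i$. Once at $a_i$, she stays there. After all of $S_i$ has been shown, the earlier sets have been eliminated. So she is at $a_i$, with all of $A_i$ in the version space, and $j$ more examples suffice. ∎

### 4.2 Routers

In an addressed partition each target has one route. The next notion gives it several.

**Definition 3 (Router).** A *router of cost $k$* for $H$ consists of a *reserved set* $R\subseteq H$ and an indexed family of *cells* $C_1,\dots,C_q\subseteq H\setminus R$, which may overlap, with the following property. For every $j$ and all pairwise disjoint $j$-teachable sets $A_i\subseteq C_i$, the set $R\cup\bigcup_iA_i$ is $(j+k)$-teachable. The *multiplicity* of $c\in H\setminus R$ is the number of indices $i$ with $c\in C_i$.

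We build routers from orderings. Fix an ordering of a nonempty class $H$, with first member $r_0$. A *move* is a sequence of examples, consistent with some member of $H$, in which the last example and no other contradicts $r_0$. Its *response* is the first member of $H$ consistent with it. Let $W_k(c)$ be the number of distinct responses to moves of length at most $k$ that are consistent with $c$. Note that $W_k(c)\ge1$ for $c\ne r_0$ and $k\ge1$.

**Lemma 2.** *For every ordering of $H$ and every $k\ge1$, there is a router of cost $k+1$ with multiplicities $W_k(c)$. Its reserved set $R$ consists of $r_0$ and the responses to moves of length at most $k$.*

**Proof.** Fix linear orders on these moves and on the instances. Let $r$ be a response, and let $c\in H\setminus R$ be consistent with some move whose response is $r$. Define the *key* of $c$ at $r$ to be $(s,x)$, where

- $s$ is the last move with response $r$ that is consistent with $c$;
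- $x$ is the last instance with $c(x)\ne r(x)$.

Let $C_{r,s,x}$ be the set of hypotheses with key $(s,x)$ at $r$. The nonempty sets of this form are the cells. Each $c\in H\setminus R$ lies in exactly $W_k(c)$ of them.

Consider the move $s$ followed by the example $(x,1-r(x))$. This sequence is consistent with all of $C_{r,s,x}$ and contradicts $r$. It also contradicts every hypothesis whose key $(s',x')$ at $r$ is lexicographically smaller. Indeed, if $s'<s$, that hypothesis is inconsistent with $s$. If $s'=s$ and $x'<x$, it agrees with $r$ on $x$.

Now let $A_{r,s,x}\subseteq C_{r,s,x}$ be pairwise disjoint and $j$-teachable. Define rankings on their union with $R$ as follows.

- The root $r_0$ uses the given ordering.
- A response $r$ ranks itself first, then the roots of the nonempty sets $A_{r,s,x}$ in lexicographic order of $(s,x)$, and then the rest.
- A member of $A_{r,s,x}$ uses its ranking of that set, followed by the rest.

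By disjointness, every hypothesis receives exactly one ranking.

During a move, the learner stays at $r_0$ until the last example and then goes to the response. So each member of $R$ is reached within $k$ examples. To teach $c\in A_{r,s,x}$, show $s$ and then $(x,1-r(x))$. The learner goes to $r$ and then to the root of $A_{r,s,x}$, with that whole set in the version space. Another $j$ examples suffice. ∎

**Lemma 3.** *Given a router for $H$ with cost $k$ and reserved set $R$, there is one with cost $k+2$ and reserved set $R'\supseteq R$ in which the multiplicity of every $c\in H\setminus R'$ is at least doubled.*

**Proof.** We first show that every nonempty class has a router of cost $2$ with all multiplicities at least $2$. Fix a member $r_0$, put $D(c)=\{x:c(x)\ne r_0(x)\}$, and order the class by nondecreasing $|D(c)|$. Apply Lemma 2 to moves of length one. If all such moves consistent with $c\ne r_0$ have the same response $r$, then $D(c)\subseteq D(r)$ and $r$ is no later than $c$. Hence $c=r$, and $c$ is reserved.

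Now process the cells $C_1,\dots,C_q$ of the given router in turn. Choose a router as above for $C_i\setminus(R_1\cup\dots\cup R_{i-1})$, with reserved set $R_i$ and cells $C_{il}$. If this class is empty, take $R_i=\emptyset$ and no cells. Put $R'=R\cup\bigcup_iR_i$, and take the sets $C_{il}\setminus R'$ as the new cells. Multiplicities outside $R'$ at least double.

Let $A_{il}\subseteq C_{il}\setminus R'$ be pairwise disjoint and $j$-teachable. The sets $R_i\cup\bigcup_lA_{il}\subseteq C_i$ are pairwise disjoint and $(j+2)$-teachable. Their union with $R$ is therefore $(j+2+k)$-teachable. ∎

## 5 Local Preference-based Sequential Models

### 5.1 Complexity Results

We can now state the main result.

**Theorem 4.** *There is an absolute constant $K$ such that, for every finite class $\mathcal H$ and every $h_0\in\mathcal H$,*
$$\Sigma_{\mathsf{local}}\text{-}\mathsf{TD}_{\mathcal X,\mathcal H,h_0}\le K\max\{1,\mathsf{VCD}(\mathcal H)\}.$$
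*The bound is attained by strict rankings in which each hypothesis ranks itself first.*

The proof rests on two key lemmas. The first finds a large teachable subclass.

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there are $j=O(d+\log(1/\varepsilon))$ and $1\le L\le2^{O(d+\log(1/\varepsilon))}$ such that every $H\subseteq\mathcal H$ contains a $j$-teachable set of size at least $|H|^{1-\varepsilon}/L$.*

Its proof, in Appendix A, iterates a dichotomy. Either some ordering gives hypotheses many responses on average, or a quarter of the class forms a subclass in which every hypothesis has few responses under every ordering. In the first case we use a router. In the second, a rank argument gives small version spaces.

The second lemma lets us pass from a large subclass to the whole class. It says that hypotheses with few routes can be addressed in small groups. Its proof is in Appendix B.

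**Lemma 6.** *Let $\beta=1/(20d\,2^d)$. Every nonempty $H\subseteq\mathcal H$ has a router of cost $3$, with reserved set $R$ and multiplicities $W(c)\ge1$, and a $10d$-addressed partition of $H\setminus R$ in which every part $P$ satisfies*
$$\sum_{c\in P}(W(c)+1)^{-1/\beta}\le1.\tag{5.1}$$

**Proof of Theorem 4.** There are four steps: (i) creating routes, (ii) assigning targets to routes, (iii) assembling the rankings, and (iv) handling the initial hypothesis. The first three show that every nonempty $H\subseteq\mathcal H$ is $O(d)$-teachable from some root.

*Step (i).* Put $\varepsilon=\beta/2$, take $j$ and $L$ from Lemma 5, and set
$$b=\left\lceil\log\bigl(16L(4/\varepsilon)^4\bigr)\right\rceil .$$
Since $\log(1/\varepsilon)=O(d)$, both $j$ and $b$ are $O(d)$. Take the router and partition of Lemma 6, and apply Lemma 3 $b$ times. The resulting router has cost $3+2b$, reserved set $R'\supseteq R$, and cells $C_1,\dots,C_q$. Each $c\in H\setminus R'$ lies in at least $2^bW(c)$ cells.

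*Step (ii).* Fix a part $P$. We partition $P\setminus R'$ into $j$-teachable sets $A_{i,P}\subseteq C_i$, some of which may be empty.

List $P\setminus R'$ as $c_1,c_2,\dots$ by nondecreasing $W$. By (5.1), $W(c_n)+1\ge n^\beta$, so $W(c_n)\ge n^\beta/2$. Say that $c_n$ has *level* $t\ge0$ if $2^t\le n<2^{t+1}$. There are at most $2^t$ hypotheses of level $t$, and each lies in at least $2^{b-1}2^{2\varepsilon t}$ cells.

Put $\phi_t=L2^{\varepsilon t}$. By Lemma 5, any set of level-$t$ hypotheses has a $j$-teachable subset containing at least a $1/\phi_t$ fraction of it. After $\lceil\phi_t\rceil(t+1)$ removals of such subsets, at most $2^te^{-(t+1)}<1$ hypotheses remain. So the set can be partitioned into at most $2\phi_t(t+1)$ sets that are $j$-teachable.

Process the cells in turn. At $C_i$:

1. Draw a level $t\ge0$ with probability $1/((t+1)(t+2))$.
2. Partition the still unassigned level-$t$ members of $C_i\cap P$ as above.
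3. Assign a uniformly random set of this partition as $A_{i,P}$. If there are no such members, put $A_{i,P}=\emptyset$.

Conditionally on the past, an unassigned level-$t$ member of $C_i\cap P$ is assigned with probability at least $1/(2\phi_t(t+2)^3)$. The probability that it is never assigned is therefore at most
$$\exp\left(-\frac{2^b\,2^{\varepsilon t}}{4L(t+2)^3}\right).$$
The inequality $2^y\ge y$, with $y=\varepsilon(t+2)/4$, gives $2^{\varepsilon t}\ge\frac12(\varepsilon/4)^4(t+2)^4$. By the choice of $b$, the displayed probability is at most $e^{-2(t+2)}\le4^{-(t+1)}$. The expected number of unassigned hypotheses is thus at most $\sum_{t\ge0}2^t4^{-(t+1)}=1/2$. Some outcome assigns all of them.

*Step (iii).* Do this for every part, and put $A_i=\bigcup_PA_{i,P}$. By Lemma 1, each $A_i$ is $(j+10d)$-teachable. The sets $A_i\subseteq C_i$ partition $H\setminus R'$. By Definition 3, $H$ is $J$-teachable, where
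$$J=j+10d+3+2b=O(d).$$

*Step (iv).* Order $\mathcal X$, and let $P_x$ consist of the hypotheses whose last disagreement with $h_0$ is at $x$. List $\{h_0\}$ first, followed by the nonempty sets $P_x$ in order. This partition is $1$-addressed: $\{h_0\}$ has the empty address, and $P_x$ has the address $\{(x,1-h_0(x))\}$. Each part is $J$-teachable, so Lemma 1 shows that $\mathcal H$ is $(J+1)$-teachable with root $h_0$.

Let $\sigma(h';H,h)$ be the position of $h'$ in the ranking of $h$. Then $\sigma\in\Sigma_{\mathsf{local}}$. The target $h_0$ is taught by any one of its examples, so $\mathsf{TD}_{\mathcal X,\mathcal H,h_0}(\sigma)\le J+1$. ∎

### 5.2 Comparing $\Sigma_{\mathsf{local}}$ with $\Sigma_{\mathsf{lvs}}$ and $\Sigma_{\mathsf{gvs}}$

**Corollary 7.**

1. *The worst-case teaching dimension at VC dimension $d$ is $\Theta(d)$ for both $\Sigma_{\mathsf{local}}$ and $\Sigma_{\mathsf{lvs}}$.*
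2. *For every sufficiently large $d$, some class of VC dimension $d$ satisfies $\Sigma_{\mathsf{local}}\text{-}\mathsf{TD}_{\mathcal X,\mathcal H,h_0}=O\bigl(\sqrt{\mathsf{NCTD}(\mathcal H)}\bigr)$ for every $h_0$.*

**Proof.** For the first part, Theorem 4 gives the upper bound, and the lower bound is a standard count. Take all subsets of size at most $d$ of an $n$-point domain, and fix any preference function and tie-breaking rule. The learner's final hypothesis is then determined by the sequence of examples. Teaching within $k$ rounds requires $\binom nd\le(2n+1)^k$, which forces $k\ge d$ for large $n$.

For the second part, Hanneke and Shaeiri [10, Theorem 1] give an absolute constant $c>0$ and, for every sufficiently large $d$, a finite class with VC dimension $d$ and $\mathsf{NCTD}\ge cd^2$. Apply Theorem 4 to this class. ∎

## 6 Discussion and Conclusion

Theorem 4 determines the remaining order of growth in Table 1. Rankings that depend only on the version space need quadratically many examples in the worst case. Rankings that depend only on the current hypothesis need linearly many.

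Our constant is large, about $10^5$, and we have not optimized it. The construction of [1] has constant $1$ for the larger family $\Sigma_{\mathsf{lvs}}$, and we do not know whether $d$ examples always suffice with local preferences. Our proof is also existential and gives no efficient way to find the rankings.

Finally, our teacher conveys information through the choice of route. The sequential notion of collusion-freeness in [1] permits this, as does the stricter requirement that the learner never abandon a consistent hypothesis. It would be interesting to know whether a linear bound survives further restrictions, such as requiring all rankings to come from one metric.

## A Supplementary Materials for §5: Proof of Lemma 5

**Definition 4 (Chain and width).** A *chain* in $H$ is a sequence of examples $z_1,\dots,z_m$ with *witnesses* $r_i\in H(z_i)$ such that $r_i\notin H(z_l)$ whenever $i<l$. Let $\ell(H)$ be the greatest length of a chain in $H$. The *width* of a nonempty class $H$ is the greatest length of a chain in $H$ whose examples are all consistent with one member of $H$.

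A subsequence of a chain is a chain. The width cannot increase on passing to a subclass, and it is at most $|H|$ because the witnesses are distinct.

**Lemma 8.** *Every nonempty class $H$ of VC dimension at most $d$ on a finite nonempty domain satisfies $|H|\le\ell(H)^{360d}$.*

Chain length is a form of the combinatorial eluder dimension [14], for which a bound of this order appears in [13, Corollary 4]. We do not claim Lemma 8 as new. Appendix C gives a proof for completeness.

### A.1 Classes of Small Width

**Lemma 9.** *If a nonempty $H\subseteq\mathcal H$ has width at most $m$, then it contains a $d$-teachable set of size at least $|H|/M$, where $M=(2m)^{360d}$.*

**Proof.** We show that every nonempty $U\subseteq H$ has a set $S$ of at most $d$ examples with $1\le|U(S)|\le M$.

Relabel so that some $h\in U$ is identically zero. For $c\in U$, put $Y_c=\{x:c(x)=1\}$. A chain in $U_{|Y_c}$ lifts to a chain in $U$, and each of its examples is consistent with $h$ or with $c$. Its length is therefore at most $2m$. Lemma 8 gives
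$$|U_{|Y_c}|\le M,\tag{A.1}$$
which also holds when $Y_c$ is empty.

The monomials $c\mapsto\prod_{x\in I}c(x)$ with $|I|\le d$ span $\mathbb R^U$, by the following known argument (see [20]). The multilinear monomials of all degrees span this space. On any $d+1$ instances some pattern is missing, and the indicator polynomial of that pattern vanishes on $U$. This expresses the product of the $d+1$ variables by monomials of lower degree, and repeating the reduction removes all degrees above $d$.

Choose a basis of $\mathbb R^U$ from these monomials, indexed by a family $\mathcal I$ of $|U|$ sets. For fixed $c$, the basis monomials with $I\subseteq Y_c$ are linearly independent and depend only on the restriction to $Y_c$. By (A.1), there are at most $M$ of them. Hence
$$\sum_{I\in\mathcal I}|U(I\times\{1\})|=\sum_{c\in U}|\{I\in\mathcal I:I\subseteq Y_c\}|\le M|U|.$$
Each of the $|U|$ terms on the left is positive, since basis elements are nonzero. So some $S=I\times\{1\}$ is as required.

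Repeated removal gives a $d$-addressed partition of $H$ into parts of size at most $M$. Choose one hypothesis from each part and apply Lemma 1 with $j=0$. ∎

### A.2 Small Width or Many Responses

**Lemma 10.** *Let $w\ge8$ be an integer and $m=12w^3$. Every nonempty $H\subseteq\mathcal H$ has at least one of the following:*

(a) *a subclass of size at least $|H|/4$ and width at most $m$;*

(b) *an ordering with $\sum_{c\in H}\min\{W_1(c),m\}\ge w|H|/8$.*

**Proof.** Given an ordering, let $f(z)$ be the first member of $H(z)$. Let $V(c)$ be the number of distinct values $f(z)$ over examples $z$ consistent with $c$. Every such value other than the first member of $H$ is a response, so $W_1(c)\ge V(c)-1$. Since $w/4-1\ge w/8$, alternative (b) follows from
$$\sum_{c\in H}\min\{V(c),m\}\ge w|H|/4.\tag{A.2}$$

Call a nonempty chain $Q$ in a class $U$ *dense* if $|Q|\le m$ and
$$\sum_{z\in Q}|U(z)|\ge w\Bigl|\bigcup_{z\in Q}U(z)\Bigr|.$$
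Start with $U_1=H$. While $U_t$ has a dense chain $Q_t$, put $N_t=\bigcup_{z\in Q_t}U_t(z)$ and $U_{t+1}=U_t\setminus N_t$. The process ends with a class $U$ that has no dense chain.

*Case 1: $|U|\le|H|/2$.* Concatenate the chains $Q_t$ in decreasing order of $t$. The result is a chain, because witnesses chosen after stage $t$ lie in $U_{t+1}$ and so contradict every example of $Q_t$. Order $H$ with the witnesses first, in the order of this chain. Then $f$ maps each example of the chain to its own witness.

For $c\in N_t$, the quantity $\min\{V(c),m\}$ is at least the number of examples of $Q_t$ consistent with $c$. By density, the sum in (A.2) is at least $w\sum_t|N_t|\ge w|H|/2$.

*Case 2: $|U|>|H|/2$.* The members of $U$ that are consistent with no chain of length $m$ in $U$ form a subclass that is empty or has width less than $m$. If there are at least $|H|/4$ of them, (a) holds. Otherwise, at least $|H|/4$ members $c$ are each consistent with a chain $Q_c$ of length $m$ in $U$.

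Order $U$ uniformly at random, and put $H\setminus U$ after it. For $z\in Q_c$, the value $f(z)$ is uniform on $U(z)$. We claim that $\mathbb E|f(Q_c)|\ge w$. Group the examples of $Q_c$ by $\lfloor\log|U(z)|\rfloor$.

Suppose some group $G$ has at least $2w^2$ examples, with $\Delta\le|U(z)|<2\Delta$ for all $z\in G$. Since $G$ is not dense,
$$\Bigl|\bigcup_{z\in G}U(z)\Bigr|>\frac{|G|\Delta}{w}\ge2w\Delta.$$
Each member of this union belongs to $f(Q_c)$ with probability at least $1/(2\Delta)$, which gives the claim.

Otherwise there are at least $6w$ nonempty groups. Taking one example from every third group gives $z_1,\dots,z_{2w}$ with $|U(z_{i+1})|>4|U(z_i)|$. The sets $U(z_i)\setminus\bigcup_{l<i}U(z_l)$ are disjoint, and the $i$th contains at least half of $U(z_i)$. Each therefore meets $f(Q_c)$ with probability at least $1/2$, which again gives the claim.

Since $|f(Q_c)|\le\min\{V(c),m\}$, inequality (A.2) holds in expectation, and hence for some ordering. ∎

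### A.3 Iterating the Dichotomy

**Proof of Lemma 5.** Let $a_j(H)$ be the largest size of a $j$-teachable subset of $H$. For real $v\ge1$, define
$$G_j(v)=\max\left\{\frac{|H|}{a_j(H)}:\ \emptyset\ne H\subseteq\mathcal H\text{ has width at most }12(9v)^3\right\}.$$
By Lemma 9,
$$G_d(v)\le(24\cdot9^3v^3)^{360d}\le2^{5400d}v^{1080d}.\tag{A.3}$$
We claim that, for all $u,v\ge1$,
$$G_{j+2}(v)\le2^{13}\max\{G_j(u),\ G_j(v)/u,\ u^2\}.\tag{A.4}$$

Let $H$ have width at most $12(9v)^3$. Apply Lemma 10 with $w=\lceil8u\rceil\le9u$ and $m=12w^3$. In case (a), $a_{j+2}(H)\ge|H|/(4G_j(u))$.

In case (b), Lemma 2 gives a router of cost $2$ with multiplicities $W_1$. Put $g=G_j(v)$, and process its cells in turn. By monotonicity of width, we can choose a $j$-teachable set $A_i$ containing at least a $1/g$ fraction of $C_i\setminus\bigcup_{l<i}A_l$ and no other hypotheses. Then $A=R\cup\bigcup_iA_i$ is $(j+2)$-teachable, and
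$$g|A|\ge\sum_i|C_i\setminus A|=\sum_{c\in H\setminus A}W_1(c)\ge\frac{w|H|}8-m|A|.$$
Consequently,
$$\frac{|H|}{|A|}\le\frac{8(g+m)}w\le\frac gu+7776u^2.$$
This proves (A.4).

Now suppose $G_j(v)\le Bv^\alpha$ for all $v\ge1$, where $B\ge1$ and $\alpha>0$. Put $\theta=\min\{\alpha,1\}/3$ and $u=v^\theta$. Both $\alpha\theta$ and $2\theta$ are at most $2\alpha/3\le\alpha-\theta$. Thus (A.4) gives
$$G_{j+2}(v)\le2^{13}B\,v^{\alpha-\theta}\qquad\text{for all }v\ge1.$$
Each iteration lowers the exponent by $1/3$ while it is at least $1$, and multiplies it by $2/3$ afterwards. Starting from (A.3), the exponent is at most $\varepsilon$ after
$$t=3240d+2\lceil\log(1/\varepsilon)\rceil$$
iterations. Set $j=d+2t$ and $L=2^{5400d+13t}$. A nonempty class $H$ has width at most $|H|$, so $|H|/a_j(H)\le G_j(|H|)\le L|H|^\varepsilon$. ∎

## B Supplementary Materials for §5: Proof of Lemma 6

We describe a hypothesis by its label changes along an ordering of the instances. This representation is familiar from spanning paths with few crossings [21], and pairs of similar instances were used for teaching in [22]. Here a lexicographic ordering ties the number of label changes to the number of responses.

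**Proof of Lemma 6.** Order $H$ arbitrarily, and relabel so that its first member is identically zero. Take the router of Lemma 2 with $k=2$, and write $W=W_2$.

*Sorting the instances.* The *column* of $x$ is the vector $(h(x))_{h\in H}$, in the chosen order. Keep one instance for each distinct column, and sort these instances lexicographically as $x_1,\dots,x_n$.

For $i<l$, let $r$ be the first hypothesis that distinguishes $x_i$ from $x_l$. Then $r(x_i)=0$ and $r(x_l)=1$. So $((x_i,0),(x_l,1))$ is a move with response $r$. Every earlier hypothesis is constant on $x_i,\dots,x_l$, and hence $r$ is nondecreasing on this interval.

*Few responses imply few label changes.* Fix $c\in H\setminus R$, and let $E$ be its set of $W(c)$ responses. Call $i$ an *ascent* if $c(x_i)=0$ and $c(x_{i+1})=1$.

For ascents $i<l$, the response $r$ to $((x_i,0),(x_{l+1},1))$ belongs to $E$. The pairs $(r(x_i),r(x_{i+1}))$ and $(r(x_l),r(x_{l+1}))$ differ. Otherwise both would equal $(0,1)$, although $r$ is nondecreasing on $x_i,\dots,x_{l+1}$. Thus distinct ascents give distinct pairs of columns restricted to $E$. By (F1) and (F3), the number $a$ of ascents satisfies
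$$a\le(W(c)+1)^{2^{d+2}-2}.$$

A *feature* is one of the sets of examples
$$\{(x_1,1)\}\qquad\text{or}\qquad\{(x_i,y),(x_{i+1},1-y)\}\quad(i<n,\ y\in\{0,1\}).$$
Let $F(c)$ be the set of features consistent with $c$. It determines $c$ within $H$. There are at most $a+1$ changes from $1$ to $0$, and $W(c)\ge1$, so
$$|F(c)|+1\le2a+3\le(W(c)+1)^{2^{d+2}}.$$
In particular, $F(c)$ has at most $(|F(c)|+1)^{5d}\le(W(c)+1)^{1/\beta}$ subsets of size at most $5d$.

*Constructing the partition.* Any $5d$ features involve at most $10d$ instances. By (F1), $H$ has at most $(10e)^d<2^{5d}$ patterns on them. So the family of sets $F(c)$ shatters no set of $5d$ features.

Let $U\subseteq H\setminus R$ be nonempty. By (F2), the family $\{F(c):c\in U\}$ shatters at least $|U|$ sets $I$ of features. For each of them, $P_I=\{c\in U:I\subseteq F(c)\}$ is nonempty and equals $U(S)$ for a set $S$ of at most $10d$ examples. Each $c$ lies in at most $(W(c)+1)^{1/\beta}$ of the sets $P_I$. Hence
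$$\sum_I\ \sum_{c\in P_I}(W(c)+1)^{-1/\beta}\le|U|,$$
and some $P_I$ satisfies (5.1). Removing such sets repeatedly, with the function $W$ kept fixed, gives the partition. ∎

## C Supplementary Materials for Appendix A: Proof of Lemma 8

For nonnegative weights $\mu$ on the instances and a nonempty class $T\subseteq H$, define
$$\Pi(T,\mu)=\sum_{I\text{ shattered by }T}\ \prod_{x\in I}\mu(x),\qquad\Psi(T,\mu)=\frac{|T|}{\Pi(T,\mu)}.$$
The empty set contributes $1$ to $\Pi$. Shattered sets have size at most $d$, and their subsets are shattered. Expanding the products therefore gives
$$\Pi(T,\lambda\mu+\nu)\le\lambda^de^{\nu(\mathcal X)}\,\Pi(T,\mu)\qquad(\lambda\ge1,\ \nu\ge0).\tag{C.1}$$
The *distance* between two functions is the $\mu$-weight of the instances on which they differ. Let $\operatorname{dis}(B)$ be the set of instances on which a class $B$ is not constant.

### C.1 A Subclass of Small Diameter

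The distance estimate in the next proof is the leave-one-out argument of Haussler [19].

**Lemma 11.** *There is a nonempty $P\subseteq T$ of diameter at most $4d$ with $\Psi(P,\mu)\ge2^{-d-1}\Psi(T,\mu)$.*

**Proof.** Form a random set $Z$ by including each $x$ independently with probability $p_x=\min\{1,\mu(x)\}$. Partition $T$ into classes $T_y$ according to the pattern $y\in T_{|Z}$.

A set $I$ shattered by some $T_y$ is disjoint from $Z$. Let $F_I$ be the set of patterns $y$ for which $T_y$ shatters $I$. By (F2), $F_I$ shatters at least $|F_I|$ subsets $I'$ of $Z$, and $T$ shatters each resulting union $I\cup I'$. Thus $\sum_y\Pi(T_y,\mu)\le\Pi(T,\mu+\mathbf 1_Z)$. Multilinearity, independence and (C.1) give
$$\mathbb E\sum_y\Pi(T_y,\mu)\le\Pi(T,2\mu)\le2^d\,\Pi(T,\mu).\tag{C.2}$$

For each instance $x$, partition $T$ by its patterns on $Z\setminus\{x\}$. Let $\eta_x$ be the number of hypotheses that disagree at $x$ with the majority vote of their part, breaking ties toward $0$. For $x\in Z$, this is the sum of $\min\{|T_y|,|T_{y'}|\}$ over unordered pairs of patterns in $T_{|Z}$ that differ only at $x$. Orient these pairs by (F4), and charge each to its tail. This gives $\sum_{x\in Z}\eta_x\le d|T|$. Since $\eta_x$ is independent of the event $x\in Z$,
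$$\mathbb E\sum_xp_x\eta_x\le d|T|.$$

The total distance from the members of $T$ to the majority votes of their classes $T_y$ is $\sum_{x\notin Z}\mu(x)\eta_x$. This is at most $\sum_xp_x\eta_x$, because $x\notin Z$ implies $\mu(x)=p_x$.

Let $P_y$ consist of the members of $T_y$ within distance $2d$ of its majority vote. Its diameter is at most $4d$, and Markov's inequality gives $\mathbb E\sum_y|P_y|\ge|T|/2$. Also $\Pi(P_y,\mu)\le\Pi(T_y,\mu)$ for nonempty $P_y$. Comparing with (C.2), some nonempty $P_y$ has the required ratio. ∎

### C.2 Building Long Chains

For a class $B$, a set $Y$ of instances and a label $y$, let $\ell_y(B,Y)$ be the greatest length of a chain in $B$ with all examples in $Y\times\{y\}$. Call $Y$ *good for $B$* if
$$\ell_0(B,Y')\,\ell_1(B,Y')\ge|Y'|\qquad\text{for every }Y'\subseteq Y.$$
This mirrors the inequality between clique number, independence number and size in perfect graphs. Subsets of good sets are good, and taking singletons shows that $Y\subseteq\operatorname{dis}(B)$.

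Good sets can be merged. Suppose $Y_1$ is good for a nonempty class $B_1$, $Y_2$ is good for $B_2$, and every member of $B_1$ gives all of $Y_2$ the same label $y$. Then $Y_1$ and $Y_2$ are disjoint, and $Y_1\cup Y_2$ is good for $B_1\cup B_2$.

To see this, take $Y_i'\subseteq Y_i$. A chain with label $1-y$ in $(B_1,Y_1')$ can be followed by one with label $1-y$ in $(B_2,Y_2')$. So, for the union, $\ell_{1-y}$ is at least the sum of the two values, while $\ell_y$ is at least their maximum. The product is at least $|Y_1'|+|Y_2'|$.

**Proof of Lemma 8.** Put $\Lambda=2^{d+1}3^de^{24d}\le2^{39d}$. We prove the following by induction on $t\ge0$, for all $T$ and $\mu$.

> If $\Psi(T,\mu)\ge\Lambda^{t+1}$, then some $B\subseteq T$ satisfies $\mu(\operatorname{dis}(B))\le12d$ and has a good set of size at least $(5/4)^t$.

Take $P$ from Lemma 11. If $t=0$, then $|P|\ge\Psi(P,\mu)>1$. Let $B$ consist of two members of $P$. Any one instance on which they differ forms a good set.

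Let $t\ge1$. By (C.1), $\Psi(P,3\mu+\nu)\ge\Lambda^t$ whenever $\nu\ge0$ has total weight at most $24d$. Apply the induction hypothesis to $(P,3\mu+\nu)$ twice:

1. With $\nu=0$, obtain $B_2$ and a good set $Y_2$.
2. With $\nu$ spreading weight $24d$ uniformly over $Y_2$, obtain $B_1$ and a good set $Y_1$.

Both good sets have size at least $(5/4)^{t-1}$. Moreover, $\mu(\operatorname{dis}(B_i))\le4d$ for $i=1,2$, and $\nu(\operatorname{dis}(B_1))\le12d$. Thus $B_1$ is constant on at least half of the instances of $Y_2$, and takes the same constant on at least a quarter of them. Merging these instances with $Y_1$ gives a good set for $B=B_1\cup B_2$ of size at least $(5/4)^t$.

For any $h_1\in B_1$ and $h_2\in B_2$,
$$\operatorname{dis}(B)\subseteq\operatorname{dis}(B_1)\cup\operatorname{dis}(B_2)\cup\operatorname{dis}(\{h_1,h_2\}).$$
Each set on the right has $\mu$-weight at most $4d$. This completes the induction.

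The lemma is immediate if $|H|=1$. Otherwise $\ell=\ell(H)\ge2$. Take $\mu=0$, so that $\Psi(H,\mu)=|H|$, and let $t\ge-1$ be the largest integer with $|H|\ge\Lambda^{t+1}$. A good set has size at most $\ell^2$, so $(5/4)^t\le\ell^2$ and $t\le7\log\ell$. Therefore
$$|H|<\Lambda^{t+2}\le\Lambda^{9\log\ell}\le\ell^{360d}.\qquad∎$$
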